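# WHEN CAN ONE REGULARIZED ESTIMATE BE OPTIMAL FOR SEVERAL LOSS FUNCTIONS?

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* method of regularization; loss function; oracle inequality; Helly property; deconvolution.

## ABSTRACT

In a linear inverse problem, different loss functions may call for very different regularization parameters. We ask whether one estimate can nevertheless match, in every loss and with high probability, the estimate best tuned for that loss. We assume Gaussian white noise of known level, finitely many linear estimates, and finitely many losses, which may be arbitrary norms. We determine the smallest attainable inefficiency, up to absolute constants, by a deterministic modulus involving only as many candidate solutions as there are losses. This requires a convex prior set on which the optimal errors have bounded range, and a small failure probability, typically an inverse power of $\log n$. When the bias decreases as the regularization is relaxed, any two losses can be served together within a factor of 8, whatever the operator. A larger family can be served in every such problem if and only if its balls have a Helly property. In periodic deconvolution we exhibit three quadratic losses such that any two can be served together, while serving all three costs a power of $n$.

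## 1. INTRODUCTION

Suppose that the right side of a first kind integral equation $Kf=g$ is observed at $n$ points with independent $N(0,\sigma^2)$ errors. The method of regularization produces a family of estimates $\hat f_\lambda$. To choose $\lambda$ one must decide how the error is to be measured: in the predicted data, in the solution, in a derivative, or in some other way.

Wahba and Wang [21] asked when this decision matters. They treated periodic convolution equations with a penalty on the $m$th derivative, where the Fourier coefficients of the solution and the kernel decay like $k^{-\alpha}$ and $k^{-\beta}$. The values of $\lambda$ minimizing the mean square prediction error (MSPE) and the mean square solution error (MSSE) have the same order if $\beta>\alpha-2m-\frac12$, and different orders otherwise. The favorable case has since been extended by Lukas [17] and Jahn and Kirilin [13] for generalized cross-validation, by Li and Werner [16] for unbiased risk estimation, and in [1, 19] for the balancing principle. These works look for one value of the parameter, and their losses are tied to the spectral decomposition of the problem.

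The practical aim is to report one reconstruction that can be trusted under each loss. This may be possible even when the optimal parameters differ, because the reconstruction need not be one of the $\hat f_\lambda$. Such estimates are known for special families of losses. Efromovich [9] treats a function and its derivatives, and wavelet shrinkage serves many norms within logarithmic factors [6]. Schmidt-Hieber [20] gives one adaptive estimate for all $L^p$ losses and asks for a generic construction of simultaneously optimal estimates. In the other direction, Cai, Low and Zhao [5] show that the global risk can conflict with the risks at all points. General theories of adaptation exist for a single loss [4, 11, 14, 15], but we know of none for several arbitrary losses.

We call the best attainable factor between the error of one estimate and the separately tuned errors the *price* $\Pi$. It is defined in Section 2, for a given failure probability $\delta$. With $M$ losses and $J$ linear estimates, our results are as follows.

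In Section 3 we prove, for any linear operator and any norms, that
$$\tfrac12\,\omega\le\Pi\le 12\,\omega+24 .$$
Here $\omega$ is the price of serving at most $M$ known candidate solutions that the data cannot tell apart. We assume that $f$ lies in a convex set containing $0$ on which the optimal errors range over at most $L$ dyadic scales, and that $\delta<(MJL)^{-2M}$.

In Section 4 we consider methods whose bias is monotone. There $\Pi\le 2H+6$ for $\delta\le 1/(MJ)$, with no restriction on $f$. The Helly constant $H$ depends only on the losses, and equals $1$ for any two of them. Conversely, $H$ must be finite if the price is bounded over all such problems.

In Section 5 we return to deconvolution. One estimate attains the optimal orders of MSPE and MSSE together, with probability tending to one, even when no single $\lambda$ does. For three quadratic losses, however, the price can be a power of $n$.

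## 2. THE MODEL AND A SEPARATION LEMMA

Let $E$ be a real vector space, $K:E\to\mathbb R^d$ a linear map, and $|\cdot|$ the Euclidean norm. We observe
$$y=Kf+\varepsilon\xi, \tag{2.1}$$
where $\xi$ is standard normal in $\mathbb R^d$ and $\varepsilon$ is known. Dividing the data of Section 1 by $\sqrt n$ gives (2.1) with $\varepsilon=\sigma/\sqrt n$. The solution lies in a convex set $\mathcal F\subset E$ containing $0$. Unless stated otherwise, $\mathcal F$ may be all of $E$.

The losses are norms $\|\cdot\|_1,\dots,\|\cdot\|_M$ on $E$, with $M\ge2$. The regularized estimates are $A_1y,\dots,A_Jy$, where the $A_j:\mathbb R^d\to E$ are nonzero linear maps. Write
$$R_j=A_jK,\qquad b_j(f)=R_jf-f,\qquad \|A_j\|_i=\sup_{|z|\le1}\|A_jz\|_i .$$

Fix $0<\delta<1/16$ and put $\tau=\sqrt{2\log(1/\delta)}$. Define
$$\psi_{ij}=\varepsilon\,\mathrm E\|A_j\xi\|_i+\varepsilon\tau\|A_j\|_i,\qquad 
e_i(f)=\min_{j}\{\|b_j(f)\|_i+\psi_{ij}\}. \tag{2.2}$$
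The Gaussian concentration inequality [2, Theorem 5.6] gives, for $u>0$,
$$P\big(\|A_j\xi\|_i>\mathrm E\|A_j\xi\|_i+u\|A_j\|_i\big)\le e^{-u^2/2}.$$
Taking $u=\tau$ shows that $\|b_j(f)\|_i+\psi_{ij}$ bounds the $(1-\delta)$-quantile $Q$ of $\|A_jy-f\|_i$.

This bound loses only an absolute factor. Indeed, the symmetry of $\xi$ gives $\|b_j(f)\|_i\le Q$ and $P(\varepsilon\|A_j\xi\|_i\le Q)\ge1-2\delta$. The latter bounds $\varepsilon\tau\|A_j\|_i$ by a multiple of $Q$. It also bounds the median of $\varepsilon\|A_j\xi\|_i$, and hence, by concentration, its mean. Thus $e_i(f)$ is the error of an oracle who knows $f$ and tunes for the $i$th loss.

Taking $u=\sqrt2\,\tau$ gives
$$P\big(\varepsilon\|A_j\xi\|_i>\sqrt2\,\psi_{ij}\big)\le\delta^2. \tag{2.3}$$
Since the bias is linear in $f$,
$$0<e_i(0)\le e_i(f/2)\le e_i(f). \tag{2.4}$$

The **price** $\Pi$ is the infimum of the numbers $c$ for which some estimate $\hat f$, possibly randomized, satisfies
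$$P_f\big(\|\hat f-f\|_i\le c\,e_i(f)\ \text{ for } i=1,\dots,M\big)\ge1-\delta\qquad\text{for all } f\in\mathcal F. \tag{2.5}$$

We write $[z]$ for a measurable rounding of $z\in\mathbb R^d$ to a countable grid, with $|[z]-z|\le\varepsilon\tau/2$. Then
$$\|A_j([z]-z)\|_i\le\psi_{ij}/2. \tag{2.6}$$
Our estimates depend only on a rounded vector and on the outcomes of finitely many linear tests, so they are measurable.

The following lemma is a form of the separation theorem of Dubovitskii and Milyutin [8]. For two sets it yields the linear tests between convex hypotheses used in [10].

**Lemma:** Let $C_1,\dots,C_k$ be nonempty convex subsets of $\mathbb R^d$ such that no closed ball of radius $\rho>0$ meets all of them. Then $\mathbb R^d=G_1\cup\dots\cup G_k$, where each $G_l$ is either empty or a closed half-space at distance at least $\rho$ from $C_l$.

**Proof:** Let $U_l$ be the open $\rho$-neighborhood of $C_l$. The $U_l$ have no common point, so the open convex set $U_1\times\dots\times U_k$ misses the diagonal subspace of $(\mathbb R^d)^k$. Hence some nonzero functional $(v_1,\dots,v_k)$ vanishes on the diagonal and is negative on the product. This means that $\sum v_l=0$, and that the numbers $s_l=\sup_{u\in U_l}\langle v_l,u\rangle$ are finite with $\sum s_l\le0$.

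Put $G_l=\{z:\langle v_l,z\rangle\ge s_l\}$ if $v_l\ne0$, and $G_l=\emptyset$ otherwise. For every $z$,
$$\sum_{l:\,v_l\neq0}(\langle v_l,z\rangle-s_l)\ge0,$$
so the $G_l$ cover $\mathbb R^d$. The distance bound follows from $s_l=\sup_{u\in C_l}\langle v_l,u\rangle+\rho|v_l|$. ∎

## 3. THE PRICE OF SEVERAL LOSSES IN A GIVEN PROBLEM

Call $F\subset\mathcal F$ a *cluster* if it has at most $M$ elements and $K(F)$ lies in a closed ball of radius $\varepsilon\tau$. This radius is the size of the noise in one direction. It does not grow like the norm of the whole noise vector, which is about $\varepsilon\sqrt d$.

Let $\omega$ be the infimum of the numbers $c$ such that, for every cluster $F$, some $g\in E$ satisfies
$$\|g-f\|_i\le c\,e_i(f)\qquad\text{for all } f\in F \text{ and } i=1,\dots,M. \tag{3.1}$$

For one linear functional, two-point moduli govern minimax and adaptive estimation (Donoho and Liu [7], Cai and Low [4]). For one norm, Juditsky and Nemirovski [14] combine preliminary estimates by pairwise tests of convex hypotheses. We use their idea of testing convex sets localized around preliminary estimates, but we must test up to $M$ sets at a time.

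**Theorem 1:**

(A) If $\delta<M^{-4}$, then $\Pi\ge\omega/2$.

(B) Let $L\ge1$ be an integer such that $e_i(f)\le2^{L-1}e_i(0)$ for all $f\in\mathcal F$ and all $i$. If $\delta\le\frac12(MJL)^{-M}$, then $\Pi\le12\,\omega+24$.

Typically $\lambda$ runs over a geometric grid and the errors lie between two powers of $n$. Then $J$ and $L$ are $O(\log n)$, and for fixed $M$ we may take $\tau^2=O(\log\log n)$.

**Proof:**

(A) Let $\hat f$ satisfy (2.5), and let $F$ be a cluster whose image lies within $\varepsilon\tau$ of a point $z$. Let $P$ be the law under which $y=z/2+\varepsilon\xi$. For $f\in F$ we have $f/2\in\mathcal F$ and
$$\mathrm E_{f/2}\Big(\frac{dP}{dP_{f/2}}\Big)^2=\exp\Big(\frac{|z-Kf|^2}{4\varepsilon^2}\Big)\le\delta^{-1/2}.$$
By the Cauchy-Schwarz inequality, the event in (2.5) for the solution $f/2$ fails with $P$-probability at most $\delta^{1/2}\delta^{-1/4}<1/M$.

Hence there is an outcome at which all of these events occur. At that outcome, by (2.4),
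$$\|2\hat f-f\|_i\le2c\,e_i(f/2)\le 2c\,e_i(f)$$
for every $f\in F$ and every $i$. Thus $\omega\le2c$.

(B) Let $c$ be such that (3.1) can be met for every cluster. We construct an estimate that satisfies (2.5) with the constant $12c+24$.

Suppose that $F\subset\mathcal F$ has at most $M$ elements and that $K(F)$ lies in a closed ball of radius $2\varepsilon\tau$. Then $F/2$ is a cluster. By (2.4), there is a $g$ with
$$\|g-f\|_i\le2c\,e_i(f)\qquad\text{for all } f\in F\text{ and all } i. \tag{3.2}$$

*Step 1: the hypotheses.* Draw an independent standard normal $\xi'$ and put $y'=y+\varepsilon\xi'$, $y''=y-\varepsilon\xi'$. These vectors are independent, each with mean $Kf$ and covariance $2\varepsilon^2I$.

A *claim* is a triple $\gamma=(i,j,a)$ with $a\in\{2^le_i(0):0\le l\le L-1\}$. There are $MJL$ claims. To each we attach the convex set
$$\Theta_\gamma=\{g\in\mathcal F:\ \|b_j(g)\|_i+\psi_{ij}\le a,\ \ \|g-A_j[y']\|_i\le3a\}.$$
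On $\Theta_\gamma$ we have $e_i\le a$. Its diameter in the $i$th norm is at most $6a$.

*Step 2: the tests.* Discard the claims whose sets are empty. Call a set $S$ of at most $M$ remaining claims *consistent* if some closed ball of radius $2\varepsilon\tau$ meets $K(\Theta_\gamma)$ for all $\gamma\in S$.

For each inconsistent $S$, the Lemma gives sets $G_{S,\gamma}$, $\gamma\in S$, which cover $\mathbb R^d$ and depend only on $[y']$. Discard $\gamma$ if $y''\in G_{S,\gamma}$ for some such $S$. Every inconsistent set loses a member. Consequently every set of at most $M$ surviving claims is consistent.

*Step 3: the estimate.* If some loss has no surviving claim, put $\hat f=0$. Otherwise choose, for each $i$, a surviving claim $\hat\gamma_i=(i,\hat\jmath_i,\hat a_i)$ with $\hat a_i$ as small as possible.

These $M$ claims are consistent, so there are $g_i\in\Theta_{\hat\gamma_i}$ whose images lie in one ball of radius $2\varepsilon\tau$. By (3.2) we can choose $\hat f$ with
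$$\|\hat f-g_i\|_i\le2c\,\hat a_i,\qquad i=1,\dots,M. \tag{3.3}$$

*Step 4: the true claims survive.* Let $f\in\mathcal F$ be the true solution. Put $\gamma_i^*=(i,j_i^*,a_i^*)$, where $j_i^*$ attains the minimum in (2.2) and $e_i(f)\le a_i^*\le2e_i(f)$. By (2.3) and (2.6), except with probability $\delta^2$,
$$\|f-A_{j_i^*}[y']\|_i\le\|b_{j_i^*}(f)\|_i+\tfrac52\psi_{ij_i^*}\le3a_i^*,$$
and then $f\in\Theta_{\gamma_i^*}$.

Condition on such a value of $y'$. Each nonempty $G_{S,\gamma_i^*}$ is a half-space at distance at least $2\varepsilon\tau$ from the mean of $y''$. It therefore contains $y''$ with probability at most $e^{-\tau^2}=\delta^2$. At most $(MJL)^{M-1}$ sets $S$ contain $\gamma_i^*$. So, except with probability
$$M\big(1+(MJL)^{M-1}\big)\delta^2\le2(MJL)^M\delta^2\le\delta,$$
every $\gamma_i^*$ survives and every $\Theta_{\gamma_i^*}$ contains $f$.

*Step 5: the error.* On this event $\hat a_i\le a_i^*$, and $\{\hat\gamma_i,\gamma_i^*\}$ is consistent. Hence there are $u\in\Theta_{\hat\gamma_i}$ and $v\in\Theta_{\gamma_i^*}$ whose images lie in one ball of radius $2\varepsilon\tau$. Applying (3.2) to $\{u,v\}$ gives $\|u-v\|_i\le4c\,a_i^*$. By (3.3) and the diameter bounds,
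$$\begin{aligned}\|\hat f-f\|_i&\le\|\hat f-g_i\|_i+\|g_i-u\|_i+\|u-v\|_i+\|v-f\|_i\\ &\le(2c+6+4c+6)\,a_i^*\le(12c+24)\,e_i(f).\qquad ∎\end{aligned}$$

The proof remains valid if the $\psi_{ij}$ are replaced throughout by larger numbers. The next two consequences need no ordering of the estimates.

**Corollary:** Assume the conditions of Theorem 1(B).

(i) Suppose that $M=2$, that the $R_j$ commute, and that $\|x-R_jx\|_i\le\Lambda\|x\|_i$ for all $x,i,j$, where $\Lambda\ge1$. Then $\Pi\le72\Lambda+24$.

(ii) Suppose that $\|x\|_i\le w_i|Kx|$ for all $x$ and $i$. Then one estimate satisfies $\|\hat f-f\|_i\le48\,(e_i(f)+w_i\varepsilon\tau)$ for all $i$, with probability at least $1-\delta$, for every $f\in\mathcal F$.

**Proof:**

(i) Let $u,v$ belong to a cluster, so that $\|R_j(u-v)\|_i\le2\psi_{ij}$ for all $i,j$. Take $i,i'\in\{1,2\}$, and let $j$ and $k$ attain $e_i(u)$ and $e_{i'}(v)$ respectively. Products of commuting smoothers are a device of Goldenshluger and Lepski [11]. Here we put $g=R_ku+(I-R_k)R_jv$. Then
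$$g-u=(I-R_k)\big(b_j(u)+R_j(v-u)\big),\qquad g-v=R_k(u-v)+(I-R_j)b_k(v).$$
Therefore
$$\|g-u\|_i\le2\Lambda e_i(u),\qquad\|g-v\|_{i'}\le2\Lambda e_{i'}(v). \tag{3.4}$$
With $i=i'$, this gives $\|u-v\|_i\le2\Lambda(e_i(u)+e_i(v))$ for any two members of the cluster.

Now apply (3.4) with $i=1$ and $i'=2$, where $u$ minimizes $e_1$ over the cluster and $v$ minimizes $e_2$. The triangle inequality gives (3.1) with $c=6\Lambda$.

(ii) Increase each $\psi_{ij}$ by $w_i\varepsilon\tau$. Then any member $g$ of a cluster satisfies (3.1) with $c=2$. ∎

By (ii), losses that depend stably on the data can conflict only by a term of order $\varepsilon\tau$. A larger conflict requires an ill-posed loss.

## 4. THE PRICE FOR METHODS WITH MONOTONE BIAS

Number the estimates from the most to the least regularized. The bias is called *monotone with constant* $\Lambda\ge1$ if
$$\|b_k(f)\|_i\le\Lambda\|b_j(f)\|_i\qquad\text{for } k\ge j,\ f\in\mathcal F,\ i=1,\dots,M. \tag{4.1}$$

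Consider closed balls $D_1,\dots,D_M$ of positive radii, where $D_i$ is a ball of the $i$th norm. The **Helly constant** $H$ of the losses is the infimum of the $c\ge1$ with the following property: whenever such balls meet pairwise, the concentric balls with radii multiplied by $c$ have a common point. This is an analogue, for several norms, of Grünbaum's expansion constant [12].

**Theorem 2:**

(A) Let $\delta\le1/(MJ)$ and $c>2H+6$. There is an estimate such that, for every $f\in E$, with probability at least $1-\delta$,
$$\|\hat f-f\|_i\le c\,\min_j\Big\{\max_{k\ge j}\|b_k(f)\|_i+\psi_{ij}\Big\},\qquad i=1,\dots,M. \tag{4.2}$$
In particular, (4.1) implies $\Pi\le(2H+6)\Lambda$.

(B) Fix the losses and $\delta<M^{-4}$. Let $\Pi^*$ be the supremum of $\Pi$ over all problems with $J=2$ that satisfy (4.1) with $\Lambda=1$. Then
$$H\le(1+4M\Pi^*)^{M-2}.$$
Thus $\Pi^*$ is finite if and only if $H$ is finite. For three losses,
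$$(H-1)/12\le\Pi^*\le2H+6.$$

For one loss, (4.2) is the usual form of the bound for Lepskii's method [15, 18].

**Proof:**

(A) Put $x_j=A_j[y]$ and
$$C_j=\{g\in E:\ \|g-x_j\|_i\le2\psi_{ij}\ \text{ for all } i\}.$$
Fix $\eta>0$. Let $D_{ij}$ be the closed ball of the $i$th norm with center $x_j$ and radius
$$\rho_{ij}=(1+\eta)\max\Big\{2\psi_{ij},\ \max_{k\ge j}\ \inf_{g\in C_k}\|g-x_j\|_i\Big\}.$$
This ball contains $C_j$ and meets $C_k$ for every $k\ge j$. If $j\le k$, then $D_{ij}$ meets $C_k\subset D_{i'k}$ for every $i'$. So all the balls $D_{ij}$ meet pairwise, whatever the data.

For each $i$, let $j(i)$ minimize $\rho_{ij}$. By the definition of $H$, we can choose $\hat f$ with
$$\|\hat f-x_{j(i)}\|_i\le(H+\eta)\rho_{i\,j(i)}\qquad\text{for all } i.$$
Since $D_{i\,j(i)}$ meets $D_{ij}$ and has no larger radius,
$$\|\hat f-x_j\|_i\le(H+2+\eta)\rho_{ij}\qquad\text{for all } i,j. \tag{4.3}$$

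By (2.3) and (2.6), except with probability $MJ\delta^2\le\delta$, we have $R_kf\in C_k$ for every $k$. Write $B_{ij}=\max_{k\ge j}\|b_k(f)\|_i$. On this event, for $k\ge j$,
$$\|R_kf-x_j\|_i\le\|b_k(f)\|_i+\|b_j(f)\|_i+\|R_jf-x_j\|_i\le2(B_{ij}+\psi_{ij}).$$
Hence $\rho_{ij}\le2(1+\eta)(B_{ij}+\psi_{ij})$. Also $\|x_j-f\|_i\le2(B_{ij}+\psi_{ij})$. Combining these bounds with (4.3) and taking $\eta$ small proves (4.2).

(B) Assume $\Pi^*<\infty$ and take $c>2\Pi^*$. By Theorem 1(A), $\omega<c$ in each of the problems considered.

Let balls $D_i$, with centers $x_i$ and radii $\rho_i$, meet pairwise. We show by induction that the first $k$ of them have a common point once their radii are multiplied by $c_k=(1+2Mc)^{k-2}$. This is clear for $k=2$.

Suppose it holds for some $k<M$, and translate the balls so that the common point is $0$. Choose $f_i\in D_i\cap D_{k+1}$ for $i\le k$. Then $\|f_i\|_i\le(1+c_k)\rho_i$. If $x_{k+1}=0$ there is nothing to prove. Otherwise, for a small $\eta>0$, let $A:\mathbb R^{k+1}\to E$ have the columns
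$$(f_1-x_{k+1})/\tau,\ \dots,\ (f_k-x_{k+1})/\tau,\ \ \eta x_{k+1}.$$
Let $\mathcal F$ be the range of $A$. For $f\in\mathcal F$, let $Kf$ be its shortest preimage under $A$, and extend $K$ linearly to $E$. Take $\varepsilon=1$, $A_1=\eta A$ and $A_2=A$. On $\mathcal F$ the biases are $-(1-\eta)f$ and $0$, so (4.1) holds with $\Lambda=1$.

Since $|Kf_i-Kx_{k+1}|\le\tau$, the set $\{f_1,\dots,f_k\}$ is a cluster. For small $\eta$, the first estimate gives
$$e_i(f_i)\le(2+c_k)\rho_i,\qquad i\le k,$$
and the second gives
$$e_{k+1}(f_1)\le(1+\tau)\big(k\rho_{k+1}/\tau+\eta\|x_{k+1}\|_{k+1}\big)\le2M\rho_{k+1}.$$
A point $g$ satisfying (3.1) therefore has
$$\|g-x_i\|_i\le(1+c(2+c_k))\rho_i\quad(i\le k),\qquad\|g-x_{k+1}\|_{k+1}\le(1+2Mc)\rho_{k+1}.$$
Both factors are at most $(1+2Mc)c_k=c_{k+1}$, which completes the induction. Let $c$ decrease to $2\Pi^*$. The remaining assertions follow from (A). ∎

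We now bound $H$ in three cases.

**Case I: two arbitrary losses.**

Here $H=1$ by definition, so (4.1) gives $\Pi\le8\Lambda$. The estimate has a simple description. If $j(1)\le j(2)$, take a point of $C_{j(2)}$ that is nearly closest to $x_{j(1)}$ in the first norm. In other words, the rougher estimate is regularized a second time, toward the smoother one.

**Case II: losses that are diagonal in a common basis.**

Let $E$ be a space of real sequences that is closed under coordinatewise maxima. Suppose that each norm is nondecreasing in the absolute values of the coordinates. Then $H\le M-1$. For weighted sums of squares, such as the norms $\sum q_kf_k^2$ of [21], we have $H\le\sqrt{M-1}$.

To see this, let the balls have centers $x_i$ and radii $\rho_i$, and choose $p_{ik}=p_{ki}\in D_i\cap D_k$. Define coordinatewise
$$d_i=\max_{k\ne i}|p_{ik}-x_i|,\qquad g=\max_i(x_i-d_i).$$
Since $x_k-d_k\le p_{ik}\le x_i+d_i$, we have $|g-x_i|\le d_i$ in every coordinate. Finally $\|d_i\|_i\le(M-1)\rho_i$ in general, and $\|d_i\|_i^2\le(M-1)\rho_i^2$ for weighted sums of squares.

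**Case III: a scale of losses between two norms.**

Given any norms $\|\cdot\|$ and $\|\cdot\|'$, let the losses be finitely many of the Peetre functionals
$$P_t(x)=\inf\{\|u\|+t\|v\|':x=u+v\},\qquad t>0,$$
assumed to be norms. These are the functionals from which the real interpolation norms are built. Then $H\le24$, however many values of $t$ are used. The proof borrows the dyadic discretization used for $K$-divisibility [3].

Let the ball of $P_t$ have center $x_t$ and radius $\rho_t$. Choose powers of two with $\rho_t<a_t\le2\rho_t$ and $\rho_t/t<a_t'\le2\rho_t/t$. Put
$$W(a,a')=\{u+v:\|u\|\le a,\ \|v\|'\le a'\}.$$
Since the balls meet pairwise,
$$x_s-x_t\in W(a_s+a_t,\,a_s'+a_t'). \tag{4.4}$$

List the coordinatewise minimal pairs, without repetition, as $(a_{(l)},a'_{(l)})$ in increasing order of $a_{(l)}$. Let $x_{(l)}$ be corresponding centers. Then $a_{(l+1)}\ge2a_{(l)}$ and $a'_{(l+1)}\le a'_{(l)}/2$. By (4.4),
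$$x_{(l+1)}-x_{(l)}=u_l+v_l,\qquad\|u_l\|\le2a_{(l+1)},\quad\|v_l\|'\le2a'_{(l)}.$$
Put $g=x_{(1)}+\sum_lv_l$. Summing two geometric series gives
$$g-x_{(l)}=\sum_{k\ge l}v_k-\sum_{k<l}u_k\in W(4a_{(l)},4a'_{(l)}).$$
Every pair $(a_t,a_t')$ dominates a minimal one, so (4.4) gives $g-x_t\in W(6a_t,6a_t')$. Hence $P_t(g-x_t)\le6(a_t+ta_t')\le24\rho_t$.

## 5. TWO AND THREE LOSSES IN PERIODIC DECONVOLUTION

We use the Fourier form of the model of [21], with sines as well as cosines. Let $c_k=\sqrt2\cos2\pi kt$ and $s_k=\sqrt2\sin2\pi kt$, and let $E$ consist of the functions
$$x=\sum_{k=1}^n(x_kc_k+z_ks_k),\qquad n\ge2.$$
The operator multiplies the coefficients at frequency $k$ by $k^{-\beta}$, where $\beta\ge0$. The resulting coefficients are observed as in (2.1), with $\varepsilon=\sigma/\sqrt n$.

Let the penalty have order $m\ge1$ and put $r=2(m+\beta)$. The smoother $R_\lambda=A_\lambda K$ multiplies frequency $k$ by $(1+\lambda k^r)^{-1}$. We use the grid
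$$\lambda_j=2^{-r(j-1)},\qquad j=1,\dots,J=\lceil\log_2n\rceil+1,$$
and any $\delta\le(MJ)^{-4}$. The letter $C$ denotes constants depending only on $m$, $\beta$ and $\sigma$.

For part (C) below, put $\|x\|_*^2=\sum k^{-2-2\beta}(x_k^2+z_k^2)$ and
$$\|x\|_0^2=\sum x_k^2+\|x\|_*^2,\qquad\|x\|_\pm^2=\sum(x_k\pm2\pi kz_k)^2+\|x\|_*^2. \tag{5.1}$$
The leading sums are the squared $L^2$ norms of the even parts of $x$ and of $x\pm x'$. The term $\|x\|_*^2$ serves only to make these losses norms.

**Theorem 3:**

(A) For any two translation invariant norms, $\Pi\le C$ on $\mathcal F=E$.

(B) For any $M$ norms of the form $\big(\sum q_k(x_k^2+z_k^2)\big)^{1/2}$, we have $\Pi\le2\sqrt{M-1}+6$ on $\mathcal F=E$. Taking $M=2$, there is one estimate such that, for every $f\in E$, with probability at least $1-\delta$,
$$|K(\hat f-f)|^2\le C\inf_\lambda\mathrm{MSPE}(\lambda)\quad\text{and}\quad\|\hat f-f\|_{L^2}^2\le C\inf_\lambda\mathrm{MSSE}(\lambda). \tag{5.2}$$
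The infima are over $n^{-r}\le\lambda\le\tau^{-2r}$.

(C) For any two of the three norms (5.1), $\Pi\le8$ on $\mathcal F=E$. For all three, even when $\mathcal F$ is the $L^2$ unit ball of $E$,
$$\Pi\ge\frac{n^{1/(8+8\beta)}}{C\tau}\qquad\text{for large } n.$$

**Proof:**

(A) The function $(1+|u|^r)^{-1}$ and its derivative are square integrable. It is therefore the Fourier transform of an integrable function $\kappa$, and
$$R_\lambda x=\int\kappa(s)\,x(\cdot-\lambda^{1/r}s)\,ds.$$
So $R_\lambda$ has norm at most $\int|\kappa|$ in every translation invariant norm. For $\mu\le\lambda$, comparing multipliers gives
$$b_\mu(f)=b_\lambda(f)-(1-\mu/\lambda)R_\mu b_\lambda(f). \tag{5.3}$$
Thus (4.1) holds with $\Lambda=1+\int|\kappa|$. Apply Theorem 2(A) and Case I.

(B) The bias multiplier at each frequency decreases in modulus with $\lambda$, so $\Lambda=1$. The bound on $\Pi$ follows from Theorem 2(A) and Case II.

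For (5.2), take $q_k=k^\gamma$ with $\gamma=-2\beta$ or $\gamma=0$. Let $N=\lambda^{-1/r}\in[\tau^2,n]$. In either norm,
$$\|A_\lambda\|^2=\max_k\frac{k^{\gamma+2\beta}}{(1+\lambda k^r)^2}\le N^{\gamma+2\beta},\qquad 
\mathrm E\|A_\lambda\xi\|^2\ge\frac12\sum_{k\le N}k^{\gamma+2\beta}\ge\frac{N^{\gamma+2\beta+1}}{C}.$$
Hence $\tau^2\|A_\lambda\|^2\le C\,\mathrm E\|A_\lambda\xi\|^2$. Passing to the grid point in $(2^{-r}\lambda,\lambda]$ does not increase the bias, and it increases each multiplier of $A_\lambda$ by a factor of at most $2^r$. So $e_i(f)^2$ is at most $C$ times the corresponding mean square error at $\lambda$.

(C) Each squared norm in (5.1) is a sum of quadratic forms, one for each frequency. So $\Lambda=1$ again, and Case I gives $\Pi\le8$ for each pair.

For all three norms, take $k=\lceil\varepsilon^{-1/(1+\beta)}\rceil$. For large $n$ we have $k\le C\sqrt n$ and $k^{-1-\beta}\le\varepsilon\le Ck^{-1-\beta}$. Put
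$$f_\pm=\tfrac12\Big(c_k\mp\frac{s_k}{2\pi k}\Big).$$
These functions lie in the unit ball. Their images are within $k^{-1-\beta}/(4\pi)$ of their midpoint, so they form a cluster. Moreover,
$$\|f_\pm\|_\pm=\|f_\pm\|_*\le\varepsilon,\qquad\|f_+\|_0\ge\tfrac12 .$$

We bound three of the oracle errors. For a quadratic norm, $\psi_{ij}\le\varepsilon(1+\tau)(\mathrm E\|A_j\xi\|_i^2)^{1/2}$. Since $\sum_ll^{2+2\beta-2r}<\infty$, the choice $\lambda=1$ gives
$$e_+(f_+)+e_-(f_-)\le C\varepsilon\tau\le C\tau/k .$$
Next take $\lambda=N^{-r}$, where $N$ is the power of two in $[k^{1+1/(4r)},2k^{1+1/(4r)})$. This $\lambda$ is on the grid for large $n$. Since $\beta+\frac12\le r/2$,
$$e_0(f_+)\le C\big((k/N)^r+\varepsilon\tau N^{\beta+1/2}\big)\le C\big(k^{-1/4}+\tau k^{-3/8}\big).$$
So all three oracle errors are at most $C\tau k^{-1/4}$.

On the other hand, (5.1) and the triangle inequality give $2\|g\|_0\le\|g\|_++\|g\|_-$ for every $g\in E$. Therefore
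$$1\le2\|f_+\|_0\le2\|g-f_+\|_0+\|g-f_+\|_++\|g-f_-\|_-+2\varepsilon .$$
It follows that $\omega\ge k^{1/4}/(C\tau)$ for large $n$. Since $k\ge\varepsilon^{-1/(1+\beta)}$, Theorem 1(A) completes the proof. ∎

We close with some comments. With $\delta=(MJ)^{-4}$ and $M$ fixed, $\tau^2$ is of order $\log\log n$. The range of $\lambda$ in (5.2) then contains, for large $n$, all the optimal values found in [21]. This includes the case $\beta\le\alpha-2m-\frac12$, in which the two optimal values have different orders. The conflict there comes from insisting on a single $\lambda$. The conflict in part (C) applies to every estimate.

Wahba and Wang also suggest choosing $m$ from the data. Smoothers with different $m$ commute. So, under the conditions of Theorem 1(B), part (i) of the Corollary extends Theorem 3(A) to an oracle who chooses both $\lambda$ and $m$ from a finite list, separately for each loss. The constant then depends on the orders in the list.

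By Theorem 3(B), prediction, solution and derivative errors can be served together for the convolution operator above. This can fail for other operators, as the following example shows. For an integer $l\ge2$, let $\mathcal F=E$ be spanned by $c_1$ and $c_{l^2}$, and put
$$K(uc_1+vc_{l^2})=(u+lv,\ v),\qquad\varepsilon=1.$$
Use the estimates $\eta K^{-1}y$ and $K^{-1}y$, which come from the penalty $|Kf|^2$. The losses are $|Kx|$, $\|x\|_{L^2}$ and $\|x'\|_{L^2}/2\pi$. Here $\Lambda=1$, so each pair of losses has price at most $8$.

The set $\{c_{l^2},\,lc_1\}$ is a cluster. For small $\eta$, the oracle error is at most $2+\tau$ for prediction, at most $2$ for the solution at $c_{l^2}$, and at most $2l$ for the derivative at $lc_1$. If $g=uc_1+vc_{l^2}$ satisfies (3.1), then
$$|u+lv-l|\le c(2+\tau),\qquad|u|\le2c,\qquad l|v|\le2c.$$
Hence $l\le c(6+\tau)$. For $\delta<3^{-4}$, Theorem 1(A) gives $\Pi\ge l/(12+2\tau)$, which is arbitrarily large.

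Our guarantees hold with high probability and are not bounds on expected loss. We have assumed $\sigma$ known and have not optimized the constants. The estimate in Theorem 1 may examine up to $(MJL)^M$ sets of claims, so it mainly serves to decide what is possible. The two-loss estimate of Case I needs only $O(J^2)$ convex minimizations. We have not tested it in simulations.
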